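# On the Exact Approximability of Bundle Pricing with Inhomogeneous Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bundle pricing problem a seller sets nonnegative prices for items in unlimited supply, and each customer buys one given bundle if she can afford it. Grigoriev, van Loon and Uetz gave a $(1+\ln\alpha+\varepsilon)$-approximation, where the inhomogeneity $\alpha$ is the largest ratio between two customers' valuations per item. We prove that for every fixed $\alpha>1$, no polynomial-time algorithm achieves a ratio below $1+\ln\alpha$ unless P = NP. This holds even if all valuations are equal, and also on a highway with two lanes and prescribed routes.

The result follows from a general classification. Take any class of instances that is defined by bundle sizes and valuations alone, and is closed under multiplying all sizes by an integer and copying all customers equally often. Unless P = NP, its approximation threshold is exactly the worst-case ratio between the total valuation and the best revenue from independent, identically distributed compound Poisson prices. Such prices ignore what the bundles contain. One deterministic algorithm comes arbitrarily close to the threshold for every such class in which it is finite.

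**Keywords:** Pricing problems, bundle pricing, inhomogeneity, hardness of approximation, approximation algorithm.

## 1 Introduction

We study the *bundle pricing problem*, also known as single-minded pricing with unlimited supply, which goes back to Guruswami et al. [12]. It models the sale of digital goods as well as tolls in road networks. When the items are the segments of a path and the bundles are sub-paths, it is the *highway problem*.

Let $I=\{1,\dots,m\}$ be the items and $J=\{1,\dots,n\}$ the customers. Customer $j$ wants a nonempty bundle $I_j\subseteq I$ and has a known rational valuation $v_j>0$. Customers are listed one by one, so identical customers count separately in $n$. For prices $p$, write $p(I_j)=\sum_{i\in I_j}p_i$. A customer with valuation $v$ whose bundle costs $x$ pays
$$f_v(x)=\begin{cases}x&\text{if }x\le v,\\0&\text{otherwise.}\end{cases}$$

**Definition 1.** *The bundle pricing problem is to find prices $p\in\mathbb R_{\ge0}^m$ that maximize the revenue $\sum_{j\in J}f_{v_j}(p(I_j))$.*

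We denote the optimal revenue by $\Pi$ and the total valuation by $V=\sum_jv_j\ge\Pi$. A $\rho$-approximation returns prices with revenue at least $\Pi/\rho$. Customer $j$ has *size* $s_j=|I_j|$ and *average valuation* $\bar v_j=v_j/s_j$. Following [11], the *inhomogeneity* of an instance is $\max_j\bar v_j/\min_j\bar v_j$.

### 1.1 Related Work

Guruswami et al. [12] show that a uniform price per item is an $O(\log n+\log m)$-approximation. For bundles of size at most $k$, Briest and Krysta [3] give an $O(k^2)$-approximation, and Balcan and Blum [2] obtain $O(k)$ by pricing a random subset of the items. The highway problem is strongly NP-hard [7], and Grandoni and Rothvoß [10] give a PTAS for it.

For general bundles, Demaine et al. [6] prove semi-logarithmic inapproximability through the unique coverage problem. Chalermsook et al. [4] raise this to $\log^{1-\varepsilon}(n+m)$, and Chalermsook, Laekhanukit and Nanongkai [5] prove hardness within $k^{1-\varepsilon}$. These results use assumptions stronger than P ≠ NP. For $k=2$, Lee [15] shows that the ratio $4$ is optimal under the Unique Games Conjecture.

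Grigoriev, van Loon and Uetz [11] give a $(1+\ln\alpha+\varepsilon)$-approximation for inhomogeneity at most $\alpha$. They also prove strong NP-hardness for every $\alpha>1$, even when valuations are monotone and average valuations are monotone decreasing under inclusion of bundles. The closest inapproximability result we know is by Guruswami and Lee [13], who show that unique coverage with sets of size at most $k$ is NP-hard to approximate within $\Omega(\log k)$. Through the reduction in [6], which loses a constant factor, this gives a lower bound of order $\log\alpha$ for large $\alpha$. It does not locate the threshold for any $\alpha$.

Our reduction builds on known ideas. It uses stars of Label Cover constraints, as in Feige [8] and in [13]. From Feldman, Guruswami, Raghavendra and Wu [9] we take the idea of sampling independent columns from distributions with matching moments, adding noise, and decoding the coefficients of a linear function. The conclusion resembles Håstad's results [14] on the optimality of random assignments, and Raghavendra's classification [16] of constraint satisfaction problems under the Unique Games Conjecture.

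### 1.2 Motivation & Results

The question behind [11] is how the structure of the valuations determines the tractability of pricing. We answer it for all restrictions that concern only sizes and valuations and do not depend on scale.

**Definition 2 (Profile).** *The profile $P$ of an instance is the multiset of pairs $(s_j,v_j)$, $j\in J$. A $k$-magnification of $P$ arises by multiplying all sizes by the positive integer $k$ and replacing every customer by the same number of copies. A class of profiles is scale-free if it contains all magnifications of its members.*

For example, the profiles with inhomogeneity at most $\alpha$ form a scale-free class. The profiles with bundle size at most $k$ do not.

A seller who knows only the profile can still choose prices at random.

**Definition 3 (Blind revenue).** *A scheme is a finite list of pairs $(y_1,\lambda_1),(y_2,\lambda_2),\dots$ of positive reals, called jumps and rates. It gives every item, independently, the price $\sum_iy_iN_i$, where the $N_i$ are independent Poisson variables with means $\lambda_i$. Let $X_s$ be the resulting price of a bundle of $s$ items. The blind revenue and the blind share of $P$ are*
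$$B(P)=\sup_{\text{schemes}}\ \sum_{j\in J}\mathbb E\,f_{v_j}(X_{s_j}),\qquad \beta(P)=B(P)/V .$$

Rescaling jumps and rates shows that $\beta$ is unchanged by magnification and by scaling all valuations.

*Example 1.* Take $S$ customers of size $1$ and one customer of size $S$. First let the small customers have valuation $2$ and the large one valuation $S$. The best uniform price earns two thirds of $V$, and Lemma 4 below gives $\beta=2/3$.

Now let the valuations be $1$ and $2S$, respectively. The best uniform price again earns two thirds of $V$. But consider the scheme with pairs $(1/S,(1-\varepsilon)S)$ and $(\sqrt S,(1-\varepsilon)/\sqrt S)$. For large $S$, with high probability one item costs about $1-\varepsilon$ and $S$ items cost about $2(1-\varepsilon)S$. Hence $\beta\to1$ as $S\to\infty$. Both profiles have inhomogeneity $2$.

Our first result (Theorem 1) is that blind pricing cannot be beaten on any profile, once the profile is magnified. It is NP-hard to earn $(\beta(P)+\varepsilon)V$, even if prices that earn $(1-\varepsilon)V$ exist.

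Our second result (Theorem 2) is a deterministic algorithm that earns $(\beta(P)-\varepsilon)V$ on every instance, in polynomial time for fixed $\varepsilon$. Together, the two results show that, unless P = NP, the approximation threshold of every scale-free class is the supremum of $1/\beta$ over the class (Theorem 3).

We then evaluate this threshold. For inhomogeneity at most $\alpha$ it is exactly $1+\ln\alpha$, for every $\alpha>1$ (Theorem 4). So the guarantee of [11] is optimal, also under the monotonicity conditions considered there. If a scale-free class does not restrict how often each customer may occur, its threshold is within an absolute constant factor of a combinatorial parameter that counts volume discounts (Theorem 5).

Finally, the threshold $1+\ln\alpha$ already appears on a highway with two lanes and prescribed routes (Theorem 6), although one lane admits a PTAS.

## 2 Complexity of bundle pricing with a given profile

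We begin with some facts about Laplace transforms, which are used in this section and the next. For a scheme and $\theta\ge0$,
$$\mathbb E\,e^{-\theta X_s}=e^{-s\psi(\theta)},\qquad\text{where }\ \psi(\theta)=\sum_i\lambda_i\,(1-e^{-\theta y_i}).$$
By convexity of the exponential, with the convention $0/0=0$,
$$0\le e^{-y}-e^{-y'}\le\frac{y'-y}{y'}\qquad\text{for }0\le y\le y'. \tag{1}$$
Up to a small error, a customer's expected payment depends only on finitely many values of the Laplace transform of her price.

**Lemma 1.** *For every $\eta\in(0,1)$ there are $D\ge1$ and rationals $c_0,\dots,c_D$ such that the functions $g_v(x)=v\sum_{a=0}^Dc_ae^{-ax/v}$ satisfy*
$$f_v(x)-\eta v\ \le\ g_v(x)\ \le\ f_v\!\left(\frac{x}{1+\eta}\right)+2\eta v\qquad\text{for all }v>0,\ x\ge0. \tag{2}$$

*Proof.* By scaling, assume $v=1$. Consider the continuous function that equals $x$ on $[0,1]$, falls linearly to $0$ on $[1,1+\eta]$, and vanishes afterwards. It lies between $f_1$ and $f_{1+\eta}$. As a function of $e^{-x}$ it extends continuously to $[0,1]$. By the Weierstrass theorem, it is therefore within $\eta$ of a rational polynomial in $e^{-x}$. Finally, $f_{1+\eta}(x)=(1+\eta)f_1(x/(1+\eta))\le f_1(x/(1+\eta))+\eta$. □

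We write $C=\max\{1,\sum_a|c_a|\}$. Both $C$ and $D$ depend only on $\eta$.

**Theorem 1.** *For every profile $P$ and every $\varepsilon\in(0,1)$, there are an integer $k$ and a polynomial-time reduction from* SATISFIABILITY *to bundle pricing with the following properties:*

1. *the profile of every instance produced is a $k$-magnification of $P$;*
2. *a satisfiable formula yields an instance with $\Pi\ge(1-\varepsilon)V$;*
3. *an unsatisfiable formula yields an instance with $\Pi\le(\beta(P)+\varepsilon)V$.*

*Proof.* We reduce via LABEL COVER. An instance is a bipartite graph with sides $U$ and $W$, in which all vertices of $W$ have the same degree, together with a map $\pi_e:[R]\to[L]$ for every edge $e$. Here $[R]=\{1,\dots,R\}$. A labeling $\chi$ assigns labels from $[R]$ to $U$ and labels from $[L]$ to $W$. It satisfies $e=(u,w)$ if $\pi_e(\chi(u))=\chi(w)$.

We use the following consequence of the PCP theorem [1] and parallel repetition [17]; see [8] for the regular form. For every $\delta>0$ there are constants $R,L$ and a polynomial-time reduction from SATISFIABILITY to LABEL COVER with two properties. For a satisfiable formula, some labeling satisfies all edges. For an unsatisfiable formula, no labeling satisfies more than a fraction $\delta$ of the edges.

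*Parameters.* Write $P=\{(s_t,v_t):t\in[T]\}$, call $t$ a *type*, and put $V_P=\sum_tv_t$ and $S=\max_ts_t$. Scale the valuations so that the largest is $1$, and write $v_t=N_t/N$ with positive integers $N_t\le N$. Apply Lemma 1 with $\eta=\varepsilon/6$. Choose $\gamma\le\varepsilon/(16C+6)$ such that $1/\gamma$ is a positive integer, and define
$$q=\frac\gamma S,\qquad K=\frac Nq,\qquad \nu=\frac qK,\qquad M=\frac{2S}{\gamma^4},$$
$$H=\frac1{\gamma\nu},\qquad \Theta=\frac{D}{\min_tv_t},\qquad \delta=\Big(\frac{\gamma}{\Theta KH}\Big)^2 .$$
Then $K$ and $M$ are integers, $qs_t\le\gamma$, and $\nu\le\gamma q$.

Take a LABEL COVER instance for this $\delta$. Append to every label a coordinate from $[M]$, which all maps $\pi_e$ copy. This does not change the optimum. So we may assume that $M$ divides $R$ and that $|\pi_e^{-1}(l)|\le R/M$ for all $e$ and $l$. Let $k=(1-\gamma)NR$, which is an integer.

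*The instance.* The items are the triples $(i,u,r)\in[K]\times U\times[R]$. A *star* $h$ consists of a vertex $w\in W$ and a sequence of $K$ edges $e_i=(u_i,w)$, with repetitions allowed. The *items of $h$* are the $KR$ triples $(i,u_i,r)$. They are partitioned into *blocks*
$$Q_{il}=\{(i,u_i,r):\pi_{e_i}(r)=l\},\qquad i\in[K],\ l\in[L].$$
The union of the $K$ blocks with index $l$ is *column* $l$. It has at most $KR/M$ items.

For a star $h$ and a type $t$ we draw a random bundle $Q'$ in three steps.

1. Independently for every column $l$, draw a set $A_l\subseteq[K]$. With probability $\xi_t=(qs_t-N_t/K)/(1-N_t/K)$ let $A_l=[K]$. Otherwise let $A_l$ be a uniformly random set of size $N_t$. Call the blocks $Q_{il}$ with $i\in A_l$ *selected*.
2. Independently of this, draw a set $F$ that contains each item of $h$ independently with probability $\nu s_t$. Let $Q$ be the union of $F$ and all selected blocks.
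3. Put $\mu_t=NRs_t$, and call $Q$ *regular* if $(1-\gamma)\mu_t\le|Q|\le(1+2\gamma)\mu_t$. If $Q$ is regular, let $Q'$ be a uniformly random subset of $Q$ of size $ks_t=(1-\gamma)\mu_t$. Otherwise let $Q'$ be a fixed set of $ks_t$ items of $h$.

Since $N_t/K\le q$, we have $0\le\xi_t\le qs_t\le\gamma$. By the choice of $\xi_t$,
$$\Pr[i\in A_l]=qs_t\qquad\text{for all }i,l. \tag{3}$$
Hence $\mu_t\le\mathbb E|Q|\le(1+\gamma)\mu_t$. The columns contribute independently to $|Q|$, each at most $KR/M$, so $\operatorname{Var}|Q|\le2\mu_tKR/M$. By Chebyshev's inequality, $Q$ is irregular with probability at most $2/(M\gamma^2q)=\gamma$. Given a regular $Q$, each of its items is missing from $Q'$ with probability at most $3\gamma$.

All probabilities of bundles are rational, with a common denominator $G$ that depends only on $P$ and $\varepsilon$. For every star, every type $t$ and every bundle, we create $G$ times its probability many customers who want that bundle and have valuation $v_t$. There are polynomially many stars, and property 1 holds. For any prices $p$, the revenue divided by $V$ equals
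$$\frac1{V_P}\ \mathbb E_h\sum_t\mathbb E\,f_{v_t}(p(Q')), \tag{4}$$
where $h$ is a uniformly random star.

The idea is as follows. A good labeling lets us put all prices of a star into one column, where type $t$ almost always selects exactly $N_t$ blocks. Without a good labeling, the prices are spread over different columns. Then only the marginals (3) matter, and these are the marginals of a scheme.

(⇒) Let $\chi$ satisfy all edges. Give price $1/N$ to each item $(i,u,\chi(u))$, and price $0$ to all other items. A star with center $w$ then has exactly $K$ priced items, one in each block of column $\chi(w)$.

Each of the following events fails with probability at most $\gamma$: that $|A_{\chi(w)}|=N_t$, that $F$ contains no priced item, and that $Q$ is regular. If all three occur, then $p(Q')\le p(Q)=v_t$, and the conditional expectation of $p(Q')$ is at least $(1-3\gamma)v_t$. So (4) is at least $(1-3\gamma)^2\ge1-\varepsilon$.

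(⇐) Suppose that no labeling satisfies more than a fraction $\delta$ of the edges, and fix any prices $p$. For an item $x$, let $z(x)=1-e^{-p_x}$. Call a pair $(i,u)$ *heavy* if $\sum_rz(i,u,r)>H$. Call a star *heavy* if one of its pairs $(i,u_i)$ is heavy, and *light* otherwise. For a star $h$, put
$$z_{il}=\sum_{x\in Q_{il}}z(x),\qquad \omega(h)=\sum_{i<i'}\sum_lz_{il}z_{i'l}.$$

First, we show that $\omega(h)$ is small for most light stars. Fix $i<i'$ and define a random labeling as follows.

- A vertex $u\in U$ for which $(i,u)$ is not heavy takes label $r$ with probability $z(i,u,r)/H$.
- A vertex $w\in W$ picks a uniformly random edge $e'=(u',w)$. If $(i',u')$ is not heavy, it picks $r'$ with probability $z(i',u',r')/H$ and takes the label $\pi_{e'}(r')$.

All vertices act independently, and in all remaining cases they take an arbitrary label. In a random star, $e_i$ is a uniformly random edge, and $e_{i'}$ is an independent uniformly random edge at the same vertex $w$. So the expected fraction of satisfied edges is at least $H^{-2}\,\mathbb E_h\big[\mathbf 1_{h\text{ light}}\sum_lz_{il}z_{i'l}\big]$. This fraction is at most $\delta$. Summing over $i<i'$ gives
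$$\mathbb E_h\big[\mathbf 1_{h\text{ light}}\ \omega(h)\big]\le K^2H^2\delta=\gamma^2/\Theta^2.$$
Call a star *good* if it is heavy or satisfies $\Theta^2\omega(h)\le\gamma$. By Markov's inequality, all but a fraction $\gamma$ of the stars are good.

Second, we show that on a good star the prices act like a scheme. Define the scheme $\sigma_h$ by one pair $(p(Q_{il}),q)$ for every block of $h$ and one pair $(p_x,\nu)$ for every item $x$ of $h$, omitting pairs whose jump is $0$. This scheme does not depend on the type. Let $\psi_h$ be its function $\psi$. We claim that for every good star $h$, every type $t$ and every $\theta\in[1,\Theta]$,
$$\big|\,\mathbb E\,e^{-\theta p(Q')}-e^{-s_t\psi_h(\theta)}\big|\le8\gamma. \tag{5}$$

To prove this, let $Y$ be the total price of the selected blocks plus $p(F)$. Then $Y-p(Q)$ is the price of the items of $F$ that lie in selected blocks. By (3), its expectation given $F$ is at most $\gamma p(F)$. As $Y\ge p(F)$, we get $\mathbb E[(Y-p(Q))/Y]\le\gamma$. Given a regular $Q$, the expectation of $(p(Q)-p(Q'))/p(Q)$ is at most $3\gamma$. Applying (1) twice and adding the probability that $Q$ is irregular yields
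$$\big|\,\mathbb E\,e^{-\theta p(Q')}-\mathbb E\,e^{-\theta Y}\big|\le5\gamma. \tag{6}$$

Let $\zeta_{il}=1-e^{-\theta p(Q_{il})}$ and $\zeta_x=1-e^{-\theta p_x}$. As $1\le\theta\le\Theta$, we have $z(x)\le\zeta_x\le\Theta z(x)$, and hence $\zeta_{il}\le\sum_{x\in Q_{il}}\zeta_x\le\Theta z_{il}$. Define
$$b_l=\mathbb E\Big[1-\prod_{i\in A_l}(1-\zeta_{il})\Big],\qquad b_x=\nu s_t\zeta_x .$$
With $x$ ranging over the items of $h$, independence and the definition of $\sigma_h$ give
$$\mathbb E\,e^{-\theta Y}=\prod_l(1-b_l)\prod_x(1-b_x),\qquad s_t\psi_h(\theta)=qs_t\sum_{i,l}\zeta_{il}+\sum_xb_x. \tag{7}$$

If $h$ is heavy, then $\sum_xb_x\ge\nu H=1/\gamma$. So $\mathbb E\,e^{-\theta Y}$ and $e^{-s_t\psi_h(\theta)}$ both lie in $[0,\gamma]$, and (5) follows from (6).

Otherwise, put $\omega_l=\sum_{i<i'}\zeta_{il}\zeta_{i'l}$, so that $\sum_l\omega_l\le\Theta^2\omega(h)\le\gamma$. For every $A\subseteq[K]$, the Bonferroni inequalities give
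$$\sum_{i\in A}\zeta_{il}-\omega_l\ \le\ 1-\prod_{i\in A}(1-\zeta_{il})\ \le\ \sum_{i\in A}\zeta_{il}.$$
Taking $A=[K]$ shows that $\sum_i\zeta_{il}\le1+\omega_l\le2$. Taking $A=A_l$ and using (3) shows that
$$qs_t\sum_i\zeta_{il}-\omega_l\ \le\ b_l\ \le\ qs_t\sum_i\zeta_{il}\ \le\ 2\gamma .$$
So $b=\sum_lb_l+\sum_xb_x$ differs from $s_t\psi_h(\theta)$ by at most $\gamma$. Moreover, every $b_l$ and $b_x$ is at most $2\gamma$. Since $e^{-y/(1-2\gamma)}\le1-y\le e^{-y}$ for $0\le y\le2\gamma$, the product in (7) lies between $e^{-b/(1-2\gamma)}$ and $e^{-b}$. By (1), it is within $2\gamma$ of $e^{-b}$, and hence within $3\gamma$ of $e^{-s_t\psi_h(\theta)}$. Together with (6), this proves (5).

Finally, we bound the revenue. Let $h$ be good, and let $X_s$ refer to $\sigma_h$. For $1\le a\le D$ we have $a/v_t\in[1,\Theta]$. So (2) and (5) give
$$\begin{aligned}
\sum_t\mathbb E\,f_{v_t}(p(Q'))&\le\sum_t\mathbb E\,g_{v_t}(X_{s_t})+(\eta+8\gamma C)V_P\\
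&\le\sum_t\mathbb E\,f_{v_t}\Big(\frac{X_{s_t}}{1+\eta}\Big)+(3\eta+8\gamma C)V_P\\
&\le B(P)+(3\eta+8\gamma C)V_P .
\end{aligned}$$
The last step holds because dividing all jumps by $1+\eta$ gives another scheme. Stars that are not good add at most $\gamma$ to (4). Hence (4) is at most $\beta(P)+3\eta+(8C+1)\gamma\le\beta(P)+\varepsilon$. □

In these instances the bundle sizes are bounded by a constant, and the valuations come from a fixed finite set.

## 3 Approximating the blind revenue

The algorithm has two parts. We first show that a polynomial number of schemes represents all schemes up to a small error. We then turn each of these into a price vector by the method of conditional expectations, and keep the best.

Let $\varepsilon\in(0,1)$ be rational. Apply Lemma 1 with $\eta=\varepsilon/9$, and put $\gamma=\eta/C$. Scale the valuations so that the largest is $1$. Let $J'$ be the set of customers with $v_j\ge\eta/n$. The other customers have total valuation at most $\eta\le\eta V$. Put $\Theta=Dn/\eta$, so that $a/v_j\in[1,\Theta]$ for all $j\in J'$ and $1\le a\le D$.

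We use the smooth objective
$$\Phi(p)=\sum_{j\in J'}g_{v_j}(p(I_j)).$$
Its expectation under a scheme $\sigma$ is
$$\Phi(\sigma)=\sum_{j\in J'}v_j\sum_{a=0}^Dc_a\,e^{-s_j\psi(a/v_j)} .$$
By (2), $\sup_\sigma\Phi(\sigma)\ge B(P)-2\eta V$.

Define the *jump grid* $y_i=(\gamma/\Theta)(1+\gamma)^i$ for $i=0,\dots,G$, where $G$ is the first index with $y_G\ge1/\gamma$. The *rate grid* consists of $0$ and the numbers $(\gamma/m)(1+\gamma)^i$ for $i=0,\dots,G'$, where $G'$ is the first index at which this number is at least $2\Theta/\gamma^2$. For a scheme with jumps on the grid, let $\Lambda_i$ be the total rate of the jumps of size at least $y_i$. Call the scheme *rounded* if all $\Lambda_i$ lie on the rate grid.

A rounded scheme is determined by the non-increasing sequence $\Lambda_0,\dots,\Lambda_G$. So there are at most $2^{G+G'+2}$ of them. For fixed $\varepsilon$ we have $G+G'=O(\log(2nm))$, and this number is polynomial.

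Now take any scheme $\sigma$, and let $\theta\in[1,\Theta]$. We round $\sigma$ in two steps that do not depend on $\theta$. In the first step, we move each pair $(y,\lambda)$ to the jump grid.

- If $y\ge y_G$, replace $y$ by $y_G$. Here $1-e^{-\theta y_G}\ge1-\gamma$.
- If $y_0\le y<y_G$, round $y$ down to the grid. This divides $y$ by at most $1+\gamma$.
- If $y<y_0$, replace the pair by $(y_0,\lambda y/y_0)$. Here $\theta y_0\le\gamma$, so $(y/y_0)(1-e^{-\theta y_0})\ge(1-\gamma)\theta y$.

The function $1-e^{-\theta y}$ is concave in $y$ and at most $\min\{1,\theta y\}$. So in each case the term $\lambda(1-e^{-\theta y})$ is multiplied by a factor in $[1-\gamma,1]$.

In the second step, we round every $\Lambda_i$ down to the rate grid, which keeps the sequence non-increasing. With $y_{-1}=0$, the function $\psi$ of a scheme with jumps on the grid can be written as
$$\sum_{i=0}^G\Lambda_i\big(e^{-\theta y_{i-1}}-e^{-\theta y_i}\big).$$
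The coefficients of the $\Lambda_i$ are nonnegative and sum to at most $1$.

Let $\psi$ belong to $\sigma$ and $\psi'$ to the resulting rounded scheme $\sigma'$. Then $\psi'(\theta)\le\psi(\theta)$. If $\Lambda_0$ exceeded the top of the rate grid, then $\psi'(\theta)\ge(2\Theta/\gamma^2)\,y_0/2=1/\gamma$. Otherwise, $\psi'(\theta)\ge(1-2\gamma)\psi(\theta)-\gamma/m$. In both cases, using (1) in the second, we obtain
$$0\le e^{-s\psi'(\theta)}-e^{-s\psi(\theta)}\le3\gamma\qquad\text{for }1\le s\le m .$$
Hence $\Phi(\sigma')\ge\Phi(\sigma)-3\gamma CV=\Phi(\sigma)-3\eta V$. This gives the first lemma.

**Lemma 2.** *For fixed $\varepsilon$, the rounded schemes can be listed in polynomial time, and one of them satisfies $\Phi(\sigma)\ge B(P)-5\eta V$.*

Next, given a rounded scheme $\sigma$, we fix the prices one at a time. Once $p_1,\dots,p_i$ are fixed, the conditional expectation of $\Phi$ is
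$$\Phi_i=\sum_{j\in J'}v_j\sum_{a=0}^Dc_a\exp\Big(-\frac a{v_j}\,p(I_j\cap[i])-|I_j\setminus[i]|\;\psi\Big(\frac a{v_j}\Big)\Big).$$
Since $\Phi_{i-1}$ is an average of $\Phi_i$ over the values of $p_i$, some $p_i\ge0$ gives $\Phi_i\ge\Phi_{i-1}$.

As a function of $p_i$, the quantity $\Phi_i$ is a constant plus a linear combination of terms $e^{-\theta p_i}$ with $\theta\in[1,\Theta]$. The absolute values of the coefficients sum to at most $CV$. So $\Phi_i$ has Lipschitz constant at most $CV\Theta$, and it varies by at most $CVe^{-m/\gamma}\le\eta V/m$ on $p_i\ge m/\gamma$.

We therefore lose at most $\eta V/m$ by restricting $p_i$ to the multiples of $\gamma/(m\Theta)$, up to the first one that is at least $m/\gamma$. There are polynomially many such candidates. We evaluate $\Phi_i$ at each of them with additive error at most $\eta V/(2m)$, which takes polynomial time, and choose the best. This ensures $\Phi_i\ge\Phi_{i-1}-2\eta V/m$. After $m$ steps we have the second lemma.

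**Lemma 3.** *For fixed $\varepsilon$ and a rounded scheme $\sigma$, prices $p$ with $\Phi(p)\ge\Phi(\sigma)-2\eta V$ can be computed in polynomial time.*

The algorithm computes such a vector $p$ for every rounded scheme. Among the vectors $p/(1+\eta)$, it returns the one with the highest revenue. By (2), the revenue of $p/(1+\eta)$ is at least $\Phi(p)-2\eta V$. Lemmas 2 and 3 now give revenue at least $B(P)-9\eta V$.

**Theorem 2.** *For every fixed $\varepsilon>0$ there is a deterministic polynomial-time algorithm that, given any instance with profile $P$, returns prices with revenue at least $(\beta(P)-\varepsilon)V$.*

## 4 Approximation thresholds

For a nonempty class $\mathcal C$ of profiles, define
$$\rho(\mathcal C)=\sup_{P\in\mathcal C}\frac1{\beta(P)}\in[1,\infty].$$

**Theorem 3.** *Let $\mathcal C$ be scale-free, and restrict bundle pricing to the instances whose profile lies in $\mathcal C$.*

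1. *For every constant $\rho>\rho(\mathcal C)$, the algorithm of Theorem 2, with suitable accuracy, is a polynomial-time $\rho$-approximation.*
2. *For every constant $\rho<\rho(\mathcal C)$, there is no polynomial-time $\rho$-approximation unless P = NP.*

*Proof.* For the first part, take $\varepsilon\le1/\rho(\mathcal C)-1/\rho$ and use $\Pi\le V$.

For the second part, choose $P\in\mathcal C$ and $\varepsilon>0$ with $\rho\,(\beta(P)+\varepsilon)<1-\varepsilon$. The instances of Theorem 1 have their profiles in $\mathcal C$. On them, a $\rho$-approximation earns more than $(\beta(P)+\varepsilon)V$ exactly when the formula is satisfiable. □

To evaluate $\rho(\mathcal C)$, we compare schemes with the revenue of the best uniform price,
$$\Pi_0(P)=\max_{x>0}\ x\sum_{j:\ \bar v_j\ge x}s_j .$$

**Lemma 4.** *Every profile satisfies $B(P)\ge\Pi_0(P)$. Equality holds if the customers can be ordered so that $s_1\le\dots\le s_n$ and $\bar v_1\ge\dots\ge\bar v_n$.*

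*Proof.* Under the scheme with the single pair $(y,x/y)$, the price $X_s$ tends to $sx$ in probability as $y\to0$. Letting $x$ approach the best uniform price from below gives $B(P)\ge\Pi_0(P)$.

For the converse we use a reverse martingale argument, as in Doob's maximal inequality. Fix a scheme, and realize $X_1,X_2,\dots$ as the partial sums of one sequence of independent item prices. Let $s\le s'$, and let $\mathcal E$ be an event determined by $X_{s'},X_{s'+1},\dots$. Permuting the first $s'$ prices does not affect $\mathcal E$, so
$$\mathbb E[X_s\mathbf 1_{\mathcal E}]=\frac s{s'}\,\mathbb E[X_{s'}\mathbf 1_{\mathcal E}]. \tag{8}$$
Let $\tau$ be the largest $j$ with $X_{s_j}\le v_j$, and let $\tau=0$ if there is none. The event $\tau=t$ is determined by $X_{s_t},\dots,X_{s_n}$. Hence
$$\sum_j\mathbb E\,f_{v_j}(X_{s_j})\le\sum_{t=1}^n\sum_{j\le t}\mathbb E[X_{s_j}\mathbf 1_{\tau=t}]\le\sum_{t=1}^n\Pr[\tau=t]\ \bar v_t\sum_{j\le t}s_j\le\Pi_0(P).\qquad\square$$

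**Theorem 4.** *Fix $\alpha>1$. On instances with inhomogeneity at most $\alpha$, the best uniform price is a $(1+\ln\alpha)$-approximation. Unless P = NP, no polynomial-time algorithm achieves a smaller constant ratio.*

*More precisely, for every sufficiently small $\varepsilon>0$ it is NP-hard to distinguish*
$$\Pi\ge(1-\varepsilon)V\qquad\text{from}\qquad\Pi\le\Big(\frac1{1+\ln\alpha}+\varepsilon\Big)V .$$
*This holds with bundle sizes bounded by a constant depending on $\alpha$ and $\varepsilon$, and under either one of the following restrictions:*

1. *all bundles have the same size;*
2. *all customers have the same valuation.*

Under the second restriction, valuations are monotone and average valuations are monotone decreasing in the sense of [11].

*Proof.* The upper bound is the standard equal-revenue calculation. It is the bound of [11] without the additive $\varepsilon$:
$$V=\int_0^{\bar v_{\max}}\sum_{j:\ \bar v_j\ge x}s_j\,dx\ \le\ \Pi_0+\int_{\bar v_{\min}}^{\bar v_{\max}}\frac{\Pi_0}x\,dx\ \le\ (1+\ln\alpha)\,\Pi_0 .$$

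For the lower bound, take a large integer $T_0$ and put $T_1=\lfloor\alpha T_0\rfloor$. We use customers with average valuations $t=T_0,\dots,T_1$. For the first restriction, their pairs are $(1,t)$. For the second, their pairs are $(T_1!/t,\ T_1!)$.

Choose the multiplicities so that the customers with average valuation $t$ have total size $Z/(t(t+1))$ for $t<T_1$, and total size $Z/T_1$ for $t=T_1$. Here $Z$ is chosen to make all multiplicities integral. The customers with average valuation at least $t$ then have total size $Z/t$. Hence
$$\Pi_0=Z,\qquad V=Z\Big(1+\sum_{t=T_0}^{T_1-1}\frac1{t+1}\Big).$$
Both profiles can be ordered as in Lemma 4, so $\beta=Z/V$. This tends to $1/(1+\ln\alpha)$ as $T_0\to\infty$. Magnification preserves the inhomogeneity and both restrictions, so Theorem 1 completes the proof. □

Example 1 suggests that inhomogeneity is harmful only when larger bundles do not have larger average valuations. We now make this precise. The *cell* of customer $j$ is the pair
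$$(a,b)=\big(\lfloor\log_2s_j\rfloor,\ \lfloor\log_2\bar v_j\rfloor\big).$$
Say that $(a,b)$ *precedes* $(a',b')$ if $a\le a'$ and $b>b'$. This is a strict partial order. The *discount depth* of a profile is the largest number of its cells that form a chain. It is less than $2+\log_2\alpha$ for inhomogeneity $\alpha$, but it can be much smaller.

**Theorem 5.** *Let $\mathcal C$ be scale-free and closed under deleting and duplicating individual customers. Let $d$ be the supremum of the discount depths in $\mathcal C$. Then*
$$d/16\ \le\ \rho(\mathcal C)\ \le\ 178\,d .$$
*In particular, unless P = NP, the class admits a polynomial-time constant-factor approximation if and only if $d$ is finite.*

*Proof.* For the upper bound, let $d$ be finite and $P\in\mathcal C$. Group the cells of $P$ by the length of the longest chain that ends in them. This gives at most $d$ antichains, and the customers of one of them have total valuation at least $V/d$. For two cells $(a,b)$ and $(a',b')$ of this antichain, $b<b'$ implies $a<a'$.

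For each $b$ that occurs in the antichain, let $a(b)$ be the smallest first coordinate that occurs with it. Use the scheme with the pairs
$$\big(2^{a(b)+b}/6,\ \ 2^{-a(b)}\big).$$
Consider a customer $(s,v)$ in a cell $(a,b)$ of the antichain. The pairs with index $b'>b$ have distinct values $a(b')>a$, so their rates sum to at most $2^{-a}$. As $s<2^{a+1}$, with probability at least $e^{-2}$ they add nothing to her price.

Independently of this, the pairs with index $b'\le b$ add a random amount $X$. Their jumps are at most $2^{a+b}/6\le v/6$. The mean $\mu$ of $X$ lies between $s2^b/6$ and $s2^{b+1}/6$, and hence between $v/12$ and $v/3$. Therefore $\mathbb EX^2\le\mu^2+\mu v/6\le\mu v/2$. Since $f_v(x)\ge x-x^2/v$, we get $\mathbb E\,f_v(X)\ge\mu/2\ge v/24$. It follows that $\beta(P)\ge1/(24e^2d)\ge1/(178d)$.

For the lower bound, take a chain of cells $(a_1,b_1),\dots,(a_\ell,b_\ell)$ in some profile of $\mathcal C$. Keep one customer from each of these cells, and take $Z2^{-a_t-b_t}$ copies of the $t$-th, where $Z$ makes these numbers integral. The resulting profile $P$ lies in $\mathcal C$ and has $V\ge Z\ell$.

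Let $P'$ arise from $P$ by replacing each customer $(s,v)$ in cell $(a,b)$ by $(s',v')=(2^a,2^{a+b+2})$. Then $s'\le s\le2s'$ and $v\le v'$. By (8), every scheme satisfies
$$\mathbb E\,f_v(X_s)=\frac s{s'}\,\mathbb E[X_{s'}\mathbf 1_{X_s\le v}]\le2\,\mathbb E\,f_{v'}(X_{s'}).$$
Hence $B(P)\le2B(P')$. Lemma 4 applies to $P'$, and the $b_t$ are strictly decreasing, so
$$B(P')=\max_t\ 2^{b_t+2}\sum_{t'\le t}Z2^{-b_{t'}}\le8Z .$$
Thus $\beta(P)\le16/\ell$. The last statement of the theorem follows from Theorem 3. □

As an illustration, fix $\kappa\ge0$ and require that the ratios $v_j/s_j^\kappa$ differ by at most a factor $2$. For $\kappa<1$, rapidly growing sizes give arbitrarily long chains. So no constant ratio is possible unless P = NP. For $\kappa\ge1$, the last size in a chain exceeds half the first. The average valuation then drops by less than a factor $2^\kappa$ along the chain, and $d\le\kappa+2$. So a constant ratio is possible, although the inhomogeneity is unbounded for $\kappa>1$.

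## 5 Highways with two lanes

A *two-lane highway* is a sequence of segments, each with two parallel lanes, $0$ and $1$, that are priced separately. Every customer drives the whole highway and has a prescribed lane in each segment. This is a special case of bundle pricing, with the lanes as items. All routes have the same length, so the inhomogeneity is the ratio between the largest and the smallest valuation.

**Theorem 6.** *Fix $\alpha>1$. On two-lane highways with inhomogeneity at most $\alpha$, a uniform toll is a $(1+\ln\alpha)$-approximation. No polynomial-time algorithm achieves a smaller constant ratio unless P = NP.*

*Proof.* The upper bound follows from Theorem 4. For the lower bound, take an instance from Theorem 4 in which all bundles have the same size $k$. Let $\Pi$ be its optimum and $V$ its total valuation. Form $T^2$ disjoint copies of it, for a large constant $T$, and create one segment for every item of every copy. Customer $j$ keeps her valuation. She uses lane $1$ on the segments of $I_j$ and lane $0$ everywhere else.

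If lane $0$ is free throughout, every copy can be priced optimally. So the highway has optimal revenue at least $T^2\Pi$.

Conversely, consider any lane prices $p^0$ and $p^1$. Let $F$ be the sum of all prices on lane $0$, and define $p'_i=p^1_i+F/k$. The route of customer $j$ costs
$$F+p^1(I_j)-p^0(I_j)=p'(I_j)-p^0(I_j),$$
and $p'(I_j)\ge F$. Fewer than $T$ copies have lane-$0$ prices that sum to more than $F/T$. These copies contribute at most $TV$.

In every other copy, the route of $j$ costs between $(1-1/T)\,p'(I_j)$ and $p'(I_j)$. A customer who can afford her route can therefore also afford $I_j$ at the prices $(1-1/T)p'$. At those prices she pays at least $1-1/T$ times the cost of her route. So such a copy contributes at most $\Pi/(1-1/T)$.

The optimal revenue of the highway, divided by its total valuation $T^2V$, thus lies between $\Pi/V$ and
$$\frac{\Pi/V}{1-1/T}+\frac1T .$$
For large $T$, the gap of Theorem 4 is preserved up to an arbitrarily small error. □

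## 6 Conclusions

On scale-free classes, and unless P = NP, knowing which items each customer wants does not improve the worst-case approximation ratio. The bundles in our hard instances grow as $\varepsilon$ shrinks, so the threshold for a fixed bundle size and a fixed inhomogeneity is not determined here. Our analysis also relies on nonnegative prices. It would be interesting to know whether a similar classification holds when negative prices are allowed, with schemes that may have negative jumps.
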